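# Estimability in Misspecified Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Skouras and Dawid showed that, under a martingale uniform law of large numbers, an extremum estimator tracks the data-dependent parameter value that minimizes the sum of the conditional predictive risks. That value is one function of the true one-step predictions. We ask which other functions of these predictions can be estimated consistently when the dependence is unrestricted. For predictions in a compact set, and targets that are stable under small average perturbations, there are essentially no others. A target is estimable if and only if it is asymptotically a continuous function of the Skouras–Dawid value in a constrained least squares regression on $e^{o(T)}$ non-random regressors, where $T$ is the sample size. In particular, estimability does not depend on the order of time. In finite samples, a target that can be estimated with risk $r$ is determined, to any fixed accuracy, by $e^{O(Tr+\log T)}$ weighted averages, and the order $Tr$ cannot be improved. The proof resamples a process repeatedly from its own predictive distributions.

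**Keywords:** Estimability; Extremum estimators; Misspecification; Prediction; Martingale uniform law of large numbers; Decoupling; Gradient complexity.

## 1 Introduction

A statistician who observes $Y_1,Y_2,\ldots$ and does not trust any model for them has no true parameter to estimate. There remain the true predictions: the conditional means $m_t$ of $Y_t$ given the past. Any summary of $m_1,\ldots,m_T$ has a meaning whether or not a model is correct, although its value will usually depend on the data.

Some of these summaries can be learned and some cannot. Suppose, for instance, that $Y_t=\pm1$. The average of the $m_t$ is tracked by the sample mean, however the observations depend on one another. The average of the $m_t^2$, which measures how predictable the sequence was, cannot be tracked by any statistic. It equals 0 if the signs are tosses of a fair coin, and 1 if the same signs were fixed in advance.

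Skouras and Dawid (2000) found a large supply of summaries of the first kind: the parameter values that give the best conditional predictions within a misspecified model. We show that, under mild conditions, this supply is complete. Anything stable that can be estimated at all can be estimated by fitting a misspecified linear model and applying their theorem.

We use the following framework. The observations lie in a separable Hilbert space $V$, with inner product $v\cdot v'$ and norm $|v|$, and are adapted to a filtration $(\mathcal F_t)$. Write $E_t$ for expectation given $\mathcal F_t$, and put $m_t=E_{t-1}(Y_t)$, $Y^T=(Y_1,\ldots,Y_T)$ and $m^T=(m_1,\ldots,m_T)$. For $x,\tilde x\in V^T$ let

$$\langle x,\tilde x\rangle=\frac1T\sum_{t=1}^T x_t\cdot\tilde x_t,\qquad \|x\|_2=\langle x,x\rangle^{1/2},\qquad \|x\|_1=\frac1T\sum_{t=1}^T|x_t|.$$

Let $\mathcal Q$ be a set of distributions on $V$, and $K$ the set of their means. A *$\mathcal Q$-process* is one for which the conditional distribution of $Y_t$ given $\mathcal F_{t-1}$ always belongs to $\mathcal Q$. Nothing is assumed about how this distribution depends on the past. The process is *natural* if $\mathcal F_t=\sigma(Y^t)$, in which case it is specified by kernels $y^{t-1}\mapsto q_t(\cdot\mid y^{t-1})\in\mathcal Q$.

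A *target* is a sequence of measurable maps $\Phi_T:K^T\to S_T$, where the $(S_T,d)$ are separable metric spaces of uniformly bounded diameter. The *risk* of an estimator $e_T$, possibly randomized, is $E\,d\{e_T(Y^T),\Phi_T(m^T)\}$. We write $\rho_T$ for the minimax risk over natural $\mathcal Q$-processes. The target is *estimable* if there are estimators such that

$$d\{e_T(Y^T),\Phi_T(m^T)\}\to0$$

in probability under every natural $\mathcal Q$-process. No uniformity over processes is required.

This framework covers probability forecasts as well as point predictions. Suppose that the raw data $X_t$ lie in a compact metric space. Choose a sequence $(\varphi_i)$ dense in the unit ball of the continuous functions, and put $Y_t=(2^{-i}\varphi_i(X_t))_{i\ge1}\in\ell^2$. Then $m_t$ is an affine homeomorphic image of the whole conditional distribution of $X_t$.

In §2 we recall the theory of Skouras and Dawid and later work related to it. Two examples in §3 show why the answer to our question is not evident, and §4 describes a class of targets that regression can estimate. In §5 we show that this class contains every stable estimable target. The main step is a finite-sample converse to the martingale uniform law, given in §6. The examples of §7 include a matching lower bound. Proofs are deferred to the Appendix.

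## 2 The approach of Skouras and Dawid

Consider a model indexed by a compact metric space $(\Theta,d)$, in which the value $\theta$ incurs a loss $l_t(\theta)$ at time $t$. Let $\hat\theta_T$ and $\theta_T^{**}$ minimize, respectively,

$$L_T(\theta)=\frac1T\sum_{t=1}^T l_t(\theta),\qquad L_T^{**}(\theta)=\frac1T\sum_{t=1}^T E_{t-1}\{l_t(\theta)\}.$$

White (1994) compares $\hat\theta_T$ with the minimizer of the unconditional expected loss. Skouras and Dawid observed that this comparison can fail under strong dependence, and proposed $\theta_T^{**}$ instead. They allow a random normalization, whereas we divide by $T$ throughout. Their conditions are as follows.

**Assumption C1. [Identifiability]** For every $\epsilon>0$, almost surely,
$$\liminf_{T\to\infty}\ \inf_{\theta:\,d(\theta,\theta_T^{**})\ge\epsilon}\{L_T^{**}(\theta)-L_T^{**}(\theta_T^{**})\}>0.$$

**Assumption C2. [Martingale uniform law]** Almost surely, $\sup_{\theta}|L_T(\theta)-L_T^{**}(\theta)|\to0$.

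**Theorem 1 (Skouras and Dawid, 2000)** *If C1 and C2 hold, then $d(\hat\theta_T,\theta_T^{**})\to0$ almost surely.*

Much is now known about C2. Rakhlin, Sridharan and Tewari (2015) characterized the bounded classes of functions that obey such a law uniformly over all processes. Dawid and Tewari (2022) showed that, in binary classification and in regression with absolute loss, the law is also necessary for learning the best member of a class in the above conditional sense. In these results a class of functions is given, and the question is whether that class obeys the law. In our problem there is no loss, no model and no class. We are told only that some nonlinear function of $m^T$ has a consistent estimator, and we must construct a model.

A second related subject is the theory of nonlinear large deviations (Chatterjee and Dembo, 2016; Eldan, 2018; Austin, 2019). There one assumes that the gradient of a function of many variables ranges over a small set, and deduces that the function behaves as if it were locally linear. Corollary 3 below has this low-complexity property as a conclusion. We know of no earlier characterization of the estimable functions of $m^T$.

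## 3 Counterexamples

In this section $\mathcal Q$ consists of all distributions on $\{-1,1\}$, so that $K=[-1,1]$. The first example shows that estimability cannot be decided by looking at independent observations, even with arbitrary unequal means.

**Example 1 (Serial product)** Let $\Phi_T(x)=T^{-1}\sum_{t<T}x_tx_{t+1}$. For independent observations, $\Phi_T(Y^T)$ is unbiased for $\Phi_T(m^T)$ and has variance $O(1/T)$.

Now let the $Y_{2j-1}$ be fair coin tosses, and let $Y_{2j}=Y_{2j-1}$. Every second conditional mean vanishes, so $\Phi_T(m^T)=0$, while $\Phi_T(Y^T)\to1/2$ almost surely. Each sample path $y$ is itself a deterministic $\mathcal Q$-process, with target $\Phi_T(y^T)$. An estimator that is consistent for all deterministic processes must therefore tend to $1/2$ under the random process. The target is not estimable. $\square$

The second example shows that the direction of time can matter. This is to be expected, since conditional means are defined by that direction.

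**Example 2 (Weights chosen by the past)** Let $n=\lceil\frac14\log_2T\rceil$. Let $\gamma:[-1,1]\to[-1,1]^n$ be a piecewise linear path through all the vertices of the cube, with each coordinate $2^n$-Lipschitz. Put

$$\Phi_T(x)=\frac1n\sum_{i=1}^n\gamma_i(\bar x)\,x_{T-n+i},$$

where $\bar x$ is the mean of the first $T-n$ coordinates. The weights $\gamma_i(\bar Y)$ are known before the last $n$ observations arrive. Hence, under every process,

$$E|\Phi_T(Y^T)-\Phi_T(m^T)|\le n^{-1/2}+2^n(T-n)^{-1/2}\to0.$$

Now reverse the arguments, so that the short block comes first. Fill it with fair coin tosses. Let these tosses determine the remaining observations, in such a way that $\gamma(\bar Y)$ matches the tosses to within $2^n/(T-n)$ in each coordinate. The reversed target is 0 at $m^T$ and $1-o(1)$ at $Y^T$. Comparison with deterministic processes shows that its minimax risk is at least $1/2-o(1)$. $\square$

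## 4 What a regression can estimate

Call $w\in V^T$ a *weight sequence* if $|w_t|\le1$ for all $t$. For a finite non-empty set $W$ of non-random weight sequences, define

$$\|x\|_W=\max_{w\in W}|\langle w,x\rangle|.$$

Note that $\|x\|_W\le\|x\|_1\le\|x\|_2$. If $|Y_t|\le1$, the Azuma–Hoeffding inequality gives

$$P(\|Y^T-m^T\|_W>s)\le2|W|\exp(-Ts^2/2).\tag{1}$$

The data therefore reveal $e^{o(T)}$ weighted averages of $m^T$ simultaneously. We can express this in the terms of §2, under the following assumptions.

**Assumption Q1. [Convexity]** The set $\mathcal Q$ is convex.

**Assumption Q2. [Compactness and moments]** The set $K$ is compact, and $\sup_{q\in\mathcal Q}\int|y|^\alpha\,dq<\infty$ for some $\alpha>2$. We choose the scale so that $K$ lies in the unit ball.

Under Q1 the set $K$ is convex. We do not require $\mathcal Q$ to contain point masses. For example, it may consist of the Bernoulli distributions with parameter in $[1/3,2/3]$, or of all mixtures of $N(\mu,1)$ with $|\mu|\le1$.

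For $R>0$, let $\mathcal M(W,R)$ be the linear model that predicts $Y_t$ by $\theta_t$, where $\theta$ belongs to

$$\Theta=\Big\{\sum_{w\in W}\beta_ww:\ \sum_{w\in W}|\beta_w|\le R\Big\}.$$

We use the loss $l_t(\theta)=|Y_t-\theta_t|^2$ and the distance $\|\theta-\tilde\theta\|_2$. The set $\Theta$ is compact and convex. If $\Pi$ denotes the nearest-point projection onto it, then

$$\hat\theta_T=\Pi Y^T,\qquad\theta_T^{**}=\Pi m^T.$$

This is least squares with fixed regressors and an $\ell^1$ constraint. We let $W$ and $R$ vary with $T$, as in the method of sieves.

**Lemma 1** *Assume Q2.*

*(a) For every $x\in K^T$, $\|x-\Pi x\|_W\le1/(4R)$.*

*(b) If $R_T\to\infty$ and $R_T^6\log(2T|W_T|)=o(T)$, then the models $\mathcal M(W_T,R_T)$ satisfy C1 and C2 under every $\mathcal Q$-process.*

Thus $\theta_T^{**}$ may be a very poor approximation to $m^T$, but it retains all the weighted averages indexed by $W_T$. Any target determined by those averages is estimable.

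**Example 1 (contd.)** Let $x$ consist of independent random signs, each repeated twice. If $\log|W_T|=o(T)$, then $\|x\|_{W_T}\to0$ in probability. Yet $\Phi_T(x)\to1/2$ and $\Phi_T(0)=0$. No such collection of averages determines this target. $\square$

**Example 2 (contd.)** This target is not determined by such averages either, although it is estimable. It can change by 1 when only $n=o(T)$ of its arguments change. We shall see that every such exception must be unstable. $\square$

## 5 A General Estimability Theorem

### 5.1 Characterization

**Assumption S. [Stability]** There is a non-decreasing function $h$, with $h(s)\to0$ as $s\downarrow0$, such that for all $T$ and all $x,\tilde x\in K^T$,
$$d\{\Phi_T(x),\Phi_T(\tilde x)\}\le h(\|x-\tilde x\|_1).$$

No smoothness, symmetry or stationarity is implied. The usual extremum targets are included. Suppose that $l_t(\theta)=l(\theta,X_t)$, where $l$ is continuous on a product of compact spaces and the expected loss has a unique minimizer under each distribution. With the embedding of §1, $\theta_T^{**}$ is then a fixed continuous function of $T^{-1}\sum_tm_t\in K$, and so satisfies S.

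**Theorem 2** *Under Assumptions Q1, Q2 and S, the following are equivalent.*

*(a) The target is estimable.*

*(b) $\rho_T\to0$.*

*(c) There are sets $W_T$ of weight sequences, with $\log|W_T|=o(T)$, such that, however $x,\tilde x\in K^T$ are chosen for each $T$,*
$$\|x-\tilde x\|_{W_T}\to0\quad\text{implies}\quad d\{\Phi_T(x),\Phi_T(\tilde x)\}\to0.$$

*(d) There are models $\mathcal M(W_T,R_T)$, with $\log|W_T|=o(T)$, that satisfy C1 and C2 under every $\mathcal Q$-process, and measurable maps $g_T:\Theta_T\to S_T$ such that, however $\theta\in\Theta_T$ and $x\in K^T$ are chosen for each $T$,*
$$\|\theta-\Pi x\|_2\to0\quad\text{implies}\quad d\{g_T(\theta),\Phi_T(x)\}\to0.$$

*(e) There are non-randomized estimators that are strongly consistent under every $\mathcal Q$-process, whatever its filtration.*

Condition (d) says that $\Phi_T(m^T)$ agrees with $g_T(\theta_T^{**})$ up to a uniformly vanishing error, and that small errors in $\theta_T^{**}$ do no harm. The estimator in (e) can be taken to be $g_T(\hat\theta_T)$. In this sense the argument of Theorem 1 accounts for every stable target that can be estimated under unrestricted dependence.

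### 5.2 Consequences

Assumptions Q1, Q2 and S remain in force. Condition (c) mentions neither the noise nor the order of the observations, so the following is immediate.

**Corollary 1** *Estimability depends on $\mathcal Q$ only through $K$. It is preserved when the arguments of each $\Phi_T$ are permuted in any way.*

Example 2 shows that the corresponding statement about $\rho_T\to0$ fails without S.

Theorem 1 assumes a compact parameter space. A weak form of compactness turns out to be necessary, whatever the estimator.

**Corollary 2** *If the target is estimable then, for every $\epsilon>0$, the set $\Phi_T(K^T)$ can be covered by $e^{o(T)}$ balls of radius $\epsilon$.*

For real targets, estimability coincides, up to uniform approximation, with the Gaussian-width condition of Eldan (2018). Let $\Gamma$ be a standard Normal vector in $\mathbb R^T$.

**Corollary 3** *Let $K=S_T=[-1,1]$, and suppose that $|\Phi_T(x)-\Phi_T(\tilde x)|\le\|x-\tilde x\|_1$. The target is estimable if and only if there are continuously differentiable functions $f_T$ on $\mathbb R^T$ such that*
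$$\sup_{x\in K^T}|T\Phi_T(x)-f_T(x)|=o(T),\qquad E\sup_{x\in K^T}|\nabla f_T(x)\cdot\Gamma|=o(T).$$

Sufficiency follows from a standard comparison argument. The new assertion is necessity.

## 6 A Converse to the Martingale Uniform Law

Inequality (1) turns a small set of weights into an estimator. The next theorem turns an arbitrary estimator into a small set of weights. We fix $T$ and write $\Phi$ for $\Phi_T$.

**Theorem 3** *Assume Q1 and Q2. Let $0<\epsilon\le1/4$ and $0<r\le\epsilon/8$, and let $N$ be the size of an $\epsilon$-net in $K$. Suppose that*
$$d\{\Phi(x),\Phi(\tilde x)\}\le\|x-\tilde x\|_1+\epsilon\qquad(x,\tilde x\in K^T),\tag{2}$$
*and that some estimator has risk at most $r$ under every natural $\mathcal Q$-process. Then there is a set $W$ of weight sequences, with*
$$|W|\le1+2T(\log N)\exp\Big(\frac{48\,Tr\log N}{\epsilon^2}+\frac3\epsilon\Big),$$
*such that*
$$d\{\Phi(x),\Phi(\tilde x)\}\le\|x-\tilde x\|_W+10\epsilon\qquad(x,\tilde x\in K^T).\tag{3}$$

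The norm in (2) is a maximum over all weight sequences. The theorem says that a small set of them suffices, with no increase in the Lipschitz constant. The bound does not involve the space in which the target takes its values.

The proof uses two lemmas. The first removes the estimator and the noise from the problem. Write $Z_{<t}=(Z_1,\ldots,Z_{t-1})$.

**Lemma 2** *Assume Q1, and suppose that some estimator has risk at most $r$ under every natural $\mathcal Q$-process. Let $Z$ be a random sequence of length $T$ in a finite alphabet $\Sigma$, and let $\mu:\Sigma\to K$. Put $U_t=\mu(Z_t)$ and $u_t=E(U_t\mid Z_{<t})$. Then*
$$E\,d\{\Phi(U),\Phi(u)\}\le2r.$$

So the target changes little when a sequence is replaced by its predictions. It also changes little when the predictions are replaced by a fresh sample drawn from them. We alternate these two operations.

Let $Z^1$ be any random element of $\Sigma^T$; superscripts now count stages. Having defined $Z^j$, let $P_t^j$ be the conditional distribution of $Z_t^j$ given $Z_{<t}^j$ alone. Given $Z^1,\ldots,Z^j$, draw the coordinates of $Z^{j+1}$ independently from $P_1^j,\ldots,P_T^j$. We write $H$ for entropy and $I$ for mutual information.

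**Lemma 3 (Repeated resampling)** *For every $k\ge1$:*

*(a) $P_t^k$ is also the conditional distribution of $Z_t^1$ given $Z_{<t}^k$;*

*(b) $I(Z^1;Z^k)\le T\log|\Sigma|/k$.*

We apply this construction to a random pair of sequences. After about $\epsilon/r$ stages, their targets have hardly moved. If the targets were far apart, the two final sequences of predictions must still be far apart. By (a), the direction of their difference is a weight sequence that separates the original pair on average. By (b), this weight sequence carries little information about the pair. A single weight sequence must therefore separate many pairs.

One stage of the construction is the classical decoupled tangent sequence (de la Peña and Giné, 1999). The telescoping of entropies behind (b) is in the spirit of the conditioning arguments of Montanari (2008) and Raghavendra and Tan (2012). The passage from small information to a small covering is familiar from rate-distortion theory (Cover and Thomas, 2006). Our contribution is to iterate the decoupling, forgetting the old filtration at each stage, and to use (a) to extract linear statistics from a nonlinear target.

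## 7 Examples

We first give a family of targets for which the criterion is explicit.

**Example 3 (Quadratic targets)** Let $K=[-1,1]$ and $\Phi_T(x)=x'J_Tx/(2T)$, where $J_T$ is symmetric with absolute row sums at most 1. Then the target is estimable if and only if
$$\operatorname{tr}(J_T^2)=o(T).$$
This is the mean-field condition of Basak and Mukherjee (2017).

For sufficiency, apply Corollary 3 with $f_T=T\Phi_T$. As computed by Eldan (2018), the expected supremum is $E\sum_t|(J_T\Gamma)_t|\le\{T\operatorname{tr}(J_T^2)\}^{1/2}$.

For necessity, let $\xi$ consist of independent random signs, and let $s$ be the vector of signs of $J_T\xi$. The points $(s\pm\xi)/2$ lie in $K^T$ and differ by $\xi$. By (1), $\|\xi\|_{W_T}\to0$ in probability for the sets in Theorem 2(c). The difference of the two targets is bounded, so it must tend to zero in mean. That difference is
$$\frac1{2T}\sum_t|(J_T\xi)_t|\ \ge\ \frac1{2T}\sum_t(J_T\xi)_t^2,$$
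and the right side has mean $\operatorname{tr}(J_T^2)/(2T)$. $\square$

Inequality (1) suggests that risk $r$ should correspond to about $e^{Tr^2}$ weighted averages, whereas Theorem 3 allows $e^{O(Tr)}$. The next example shows that the larger number can be needed.

**Example 4 (Onset of an unknown periodic pattern)** Let $\mathcal Q$ consist of all distributions on $[-1,1]$. Let $T=nb$, and divide $x$ into consecutive blocks $x^{(1)},\ldots,x^{(n)}$ of length $b$. For $c,z\in\mathbb R^b$, write $[c,z]=b^{-1}\sum_ic_iz_i$. Let $C\subset\{-1,1\}^b$ be a maximal set of patterns with $[c,\tilde c]\le1/8$ whenever $c\ne\tilde c$. Put

$$\Phi(x)=\max_{c\in C}\ \max_{1\le j\le n+1}\ \frac1n\sum_{i=j}^n\Big([c,x^{(i)}]-\frac12\Big),\tag{4}$$

where an empty sum is zero. This cumulative sum criterion measures how strongly some pattern has been present since some unknown time.

**Lemma 4** *Suppose that $b\ge2n\log(28n)$, and put $r=3/n$. The target (4) is 1-Lipschitz for $\|\cdot\|_1$, and the estimator $\Phi(Y^T)$ has risk at most $r$ under every $\mathcal Q$-process. Every set $W$ that satisfies (3) with $\epsilon=1/100$ has*
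$$|W|\ge\tfrac1{50}\exp(Tr/384).$$

At fixed accuracy, the exponent $Tr$ in Theorem 3 is therefore of the correct order, for risks ranging from a small constant down to order $(\log T/T)^{1/2}$. We do not claim that the dependence on $\epsilon$ is optimal. $\square$

Example 2 showed that stability is needed in Theorem 2. Convexity and compactness are needed too.

**Example 5 (The assumptions on $\mathcal Q$)** Let $\mathcal Q=\{N(\mu,1):|\mu|\le1\}$, which is not convex. The stable target $T^{-1}\sum_tm_t^2$ is consistently estimated by $T^{-1}\sum_tY_t^2-1$, truncated to $[0,1]$. Condition (c) fails, as we see by comparing random signs with the zero sequence.

Next let $\mathcal Q$ consist of all distributions on the unit ball of $\ell^2$, so that $K$ is not compact. The stable target $|T^{-1}\sum_tm_t|$ is estimated by $|T^{-1}\sum_tY_t|$ with risk at most $T^{-1/2}$. For any finite $W$, there is a unit vector $v$ orthogonal to every coordinate of every $w\in W$. The sequence $x=(v,\ldots,v)$ has $\|x\|_W=0$ and target 1, so (c) fails again. $\square$

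## A Proofs

**Proof of Lemma 1.** The projection satisfies
$$\langle x-\Pi x,\theta-\Pi x\rangle\le0\qquad(\theta\in\Theta).\tag{5}$$

(a) Taking $\theta=\pm Rw$ in (5) gives
$$R\|x-\Pi x\|_W\le\langle x-\Pi x,\Pi x\rangle\le\|\Pi x\|_2-\|\Pi x\|_2^2\le\tfrac14.$$

(b) The function $L_T^{**}(\theta)$ equals $\|m^T-\theta\|_2^2$ plus a term free of $\theta$. By (5),
$$L_T^{**}(\theta)-L_T^{**}(\theta_T^{**})\ge\|\theta-\theta_T^{**}\|_2^2,\tag{6}$$
which gives C1.

For C2, write
$$L_T(\theta)-L_T^{**}(\theta)=\frac1T\sum_{t=1}^T\big(|Y_t|^2-E_{t-1}|Y_t|^2\big)-2\langle\theta,Y^T-m^T\rangle.$$
Martingale differences $\zeta_t$ with $\sum_tt^{-p}E_{t-1}|\zeta_t|^p<\infty$ almost surely, for some $p\in[1,2]$, have averages that tend to zero almost surely (Hall and Heyde, 1980, Theorem 2.18). By Q2 this applies to the first term, with $p=\min(\alpha/2,2)$.

The second term is at most $2R_T\|Y^T-m^T\|_{W_T}$ in absolute value. For fixed $T$, put $Y_t'=Y_t\mathbf 1(|Y_t|\le R_T^2)$ and $D_t=Y_t'-E_{t-1}Y_t'$. Then, almost surely,
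$$R_T\|Y^T-m^T-D\|_1\le\frac1{R_TT}\sum_{t=1}^T\big(|Y_t|^2+E_{t-1}|Y_t|^2\big)\to0.$$
For $\eta>0$, the Azuma–Hoeffding inequality gives
$$P(R_T\|D\|_{W_T}>\eta)\le2|W_T|\exp\{-T\eta^2/(2R_T^6)\}.$$
This is summable in $T$, and the Borel–Cantelli lemma completes the proof. $\square$

**Proof of Theorem 2.** We may assume that $d\le1$. We use Theorem 3, whose proof below does not depend on this one.

*(a) implies (b).* Suppose that $\rho_T>c>0$ for infinitely many $T$. Choose such values $T_1<T_2<\cdots$ with $T_{j-1}/T_j\to0$, and put $T_0=0$. Given any estimators $(e_T)$, we construct, block by block, one natural $\mathcal Q$-process under which they are inconsistent.

Suppose that the process has been specified up to time $n=T_{j-1}$, and let $T=T_j$. Let $\tilde Y^n$ be an independent draw from the law specified so far. Define the randomized estimator
$$e'(y^T)=e_T(\tilde Y^n,y_{n+1},\ldots,y_T).$$
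It has risk greater than $c$ under some natural $\mathcal Q$-process $P'$. There is then a value $y^n$ given which its conditional risk exceeds $c$. For times $n+1,\ldots,T$, let our process use the kernels of $P'$ with their first $n$ arguments fixed at $y^n$, regardless of what was actually observed.

Under our process, $(e_T(Y^T),m_{n+1},\ldots,m_T)$ has the same law as $(e'(Y^T),m_{n+1},\ldots,m_T)$ has under $P'$ given $y^n$. By S, the first $n$ means affect the target by at most $h(2n/T)$. The risk of $e_{T_j}$ therefore exceeds $c-h(2T_{j-1}/T_j)$ for every $j$. Since $d$ is bounded, the estimators are not consistent in probability.

*(b) implies (c).* For each integer $i\ge4$, choose $\lambda_i\ge1$ with $h(1/\lambda_i)\le1/i$. Then
$$d\{\Phi_T(x),\Phi_T(\tilde x)\}\le\lambda_i\|x-\tilde x\|_1+1/i.$$
For large $T$, apply Theorem 3 to the metric $d/\lambda_i$, with $\epsilon=1/(i\lambda_i)$ and $r=(\rho_T+1/T)/\lambda_i$. We obtain sets $W_{T,i}$, with $\log|W_{T,i}|=o(T)$ for fixed $i$, such that
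$$d\{\Phi_T(x),\Phi_T(\tilde x)\}\le\lambda_i\|x-\tilde x\|_{W_{T,i}}+10/i.$$
Let $i_T\to\infty$ so slowly that $W_T=\bigcup_{4\le i\le i_T}W_{T,i}$ is defined for large $T$ and has $\log|W_T|=o(T)$. These sets satisfy (c).

*(c) implies (d).* Choose $R_T$ as in Lemma 1(b), so that C1 and C2 hold. Fix a finite ordered $1/T$-net in $(K^T,\|\cdot\|_2)$. Let $z(\theta)$ be the first point $z$ of the net that minimizes $\|\Pi z-\theta\|_2$, and put $g_T(\theta)=\Phi_T\{z(\theta)\}$.

The projection does not increase distances, so $\|\Pi z(\theta)-\theta\|_2\le\|\Pi x-\theta\|_2+1/T$ for every $x\in K^T$. Applying Lemma 1(a) to both $x$ and $z(\theta)$, we find
$$\|z(\theta)-x\|_{W_T}\le2\|\theta-\Pi x\|_2+\frac1T+\frac1{2R_T}.$$
Now use (c).

*(d) implies (e).* As in the proof of Theorem 1, (6) and C2 give
$$\|\hat\theta_T-\Pi m^T\|_2^2\le2\sup_{\theta\in\Theta_T}|L_T(\theta)-L_T^{**}(\theta)|\to0$$
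almost surely. Hence $g_T(\hat\theta_T)$ is strongly consistent.

Finally, (e) implies (a) by definition. $\square$

**Proof of Corollary 2.** Use the models just constructed. By (d) and a subsequence argument, there is $\eta>0$ such that, for all large $T$,
$$\|\theta-\Pi x\|_2\le\eta\quad\text{implies}\quad d\{g_T(\theta),\Phi_T(x)\}<\epsilon.$$
It therefore suffices to find an $\eta$-net in $\Theta_T$ of size $e^{o(T)}$.

We use Maurey's sampling argument. Each point of $\Theta_T$ is the mean of a distribution on $\{\pm R_Tw:w\in W_T\}$. The average of $n$ independent draws has mean squared distance at most $R_T^2/n$ from that point. With $n=\lceil R_T^2/\eta^2\rceil$, the possible averages form an $\eta$-net of size at most $(2|W_T|)^n=e^{o(T)}$. $\square$

**Proof of Corollary 3.** Suppose that the target is estimable, so that $\rho_T\to0$. Apply Theorem 3 with $\epsilon=\epsilon_T$ tending to zero slowly enough that (3) holds with $\log|W_T|=o(T)$. For $x\in\mathbb R^T$ define
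$$F(x)=\inf_{z\in K^T}\{\Phi_T(z)+\|x-z\|_{W_T}\}.$$
This function is 1-Lipschitz for $\|\cdot\|_{W_T}$, and $\Phi_T-10\epsilon_T\le F\le\Phi_T$ on $K^T$. Also,
$$\kappa_T:=E\|\Gamma\|_{W_T}\le\{2\log(2|W_T|)/T\}^{1/2}\to0.$$

Choose $\sigma_T\to\infty$ with $\sigma_T\kappa_T\to0$, and put $f_T(x)=T\,E F(x+\sigma_T\Gamma)$. Then $f_T$ is smooth, and $|f_T-TF|\le T\sigma_T\kappa_T$. Moreover, $|\nabla f_T(x)\cdot v|\le T\|v\|_{W_T}$ for all $x$ and $v$. Both required bounds follow. (Since $|\partial_t^2f_T|\le1/\sigma_T$, the width is also $o(T)$ for the discrete gradient on $\{-1,1\}^T$ used by Eldan.)

Conversely, suppose that such $f_T$ exist. By Corollary 1 we may take $\mathcal Q$ to consist of all distributions on $[-1,1]$. The seminorm $\psi(v)=\sup_{x\in K^T}|\nabla f_T(x)\cdot v|$ satisfies
$$|f_T(Y^T)-f_T(m^T)|\le\psi(Y^T-m^T).$$
Given the past, $Y_t-m_t$ has mean zero and lies in $[-2,2]$. It is thus dominated in convex order by $2\xi_t$, where $\xi_t$ is an independent random sign. Replacing the coordinates from last to first, and then using Jensen's inequality, gives
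$$E\psi(Y^T-m^T)\le2E\psi(\xi)\le\sqrt{2\pi}\,E\psi(\Gamma)=o(T).$$
Hence $\Phi_T(Y^T)$ is consistent. $\square$

**Proof of Lemma 2.** Let $e$ be the estimator. For each $\sigma\in\Sigma$, choose $q_\sigma\in\mathcal Q$ with mean $\mu(\sigma)$. Given $Z$, draw $Y_t$ from $q_{Z_t}$, independently for different $t$. Conditionally on $Z$, this is a natural $\mathcal Q$-process with means $U$. Therefore
$$E\,d\{e(Y^T),\Phi(U)\}\le r.\tag{7}$$

The same joint law of $(Z,Y^T)$ can be generated in another order. At time $t$, first draw $Y_t$ from
$$\sum_{\sigma\in\Sigma}P(Z_t=\sigma\mid Z_{<t})\,q_\sigma.\tag{8}$$
This distribution has mean $u_t$, and belongs to $\mathcal Q$ by Q1. Then draw $Z_t$ from its conditional distribution given $(Z_{<t},Y_t)$, as a measurable function of these variables and of an independent uniform variable $\omega_t$.

Now condition on $\omega_1,\ldots,\omega_T$. Each $Z_{<t}$ becomes a function of $Y^{t-1}$, and $Y^T$ becomes a natural $\mathcal Q$-process with kernels (8). Its conditional means are $u$. Averaging its risk bound over the $\omega_t$ gives $E\,d\{e(Y^T),\Phi(u)\}\le r$. Combine this with (7). $\square$

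**Proof of Lemma 3.** (a) The case $k=1$ is the definition. Suppose that the assertion holds for $j$. Given $Z^1,\ldots,Z^j$, the first $t$ coordinates of $Z^{j+1}$ have law $P_1^j\otimes\cdots\otimes P_t^j$, which depends only on $Z_{<t}^j$. This has two consequences. First,
$$P(Z_t^{j+1}=\sigma\mid Z_{<t}^j,Z_{<t}^{j+1})=P_t^j(\sigma).$$
Second, $Z_{<t}^{j+1}$ is independent of $Z_t^1$ given $Z_{<t}^j$, so the induction hypothesis gives
$$P(Z_t^1=\sigma\mid Z_{<t}^j,Z_{<t}^{j+1})=P_t^j(\sigma).$$
Taking expectations of both identities given $Z_{<t}^{j+1}$ proves the assertion for $j+1$.

(b) By conditional independence and the chain rule,
$$H(Z^{j+1}\mid Z^j)=\sum_{t=1}^TE\,H(P_t^j)=H(Z^j).$$
Thus $I(Z^j;Z^{j+1})=H(Z^{j+1})-H(Z^j)$, and
$$H(Z^1)+\sum_{j=1}^{k-1}I(Z^j;Z^{j+1})=H(Z^k)\le T\log|\Sigma|.$$
The sequence $Z^1,\ldots,Z^k$ is a Markov chain. By the data-processing inequality, each of the $k$ terms on the left is at least $I(Z^1;Z^k)$. $\square$

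**Proof of Theorem 3.** Let $G\subset K$ be the $\epsilon$-net, and put $\Sigma=G\times G$. We regard an element of $\Sigma^T$ as a pair $z=(x,\tilde x)$ of points of $G^T$. For a weight sequence $w$, define
$$\Delta(z,w)=d\{\Phi(x),\Phi(\tilde x)\}-\langle w,x-\tilde x\rangle.$$
Note that $\Delta\ge-2$. Say that $w$ *covers* $z$ if $\Delta(z,w)\le4\epsilon$. Put
$$B=48Tr\epsilon^{-2}\log N+3/\epsilon.$$

*Step 1: a random weight sequence.* Let $Z^1$ have any distribution on $\Sigma^T$, and carry out the construction of §6 up to stage $k=\lceil\epsilon/(8r)\rceil$. Since $8r\le\epsilon$, we have $4kr\le\epsilon$. Write $Z^j=(U^j,\tilde U^j)$, and put
$$u_t^j=E(U_t^j\mid Z_{<t}^j),\qquad\tilde u_t^j=E(\tilde U_t^j\mid Z_{<t}^j).$$

Lemma 2, applied to $Z^j$, gives $E\,d\{\Phi(U^j),\Phi(u^j)\}\le2r$. Applied to the conditional law of $Z^{j+1}$ given $Z^j$, which is a product law, it gives $E\,d\{\Phi(U^{j+1}),\Phi(u^j)\}\le2r$. Summing along the chain $U^1,u^1,U^2,\ldots,U^k,u^k$, we obtain
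$$E\,d\{\Phi(U^1),\Phi(u^k)\}\le4kr\le\epsilon.$$
The same holds for the second components. By (2),
$$E\,d\{\Phi(U^1),\Phi(\tilde U^1)\}\le E\|u^k-\tilde u^k\|_1+3\epsilon.\tag{9}$$

Let $w_t^*$ be the unit vector in the direction of $u_t^k-\tilde u_t^k$, or zero if that difference vanishes. It is a function of $Z_{<t}^k$. By Lemma 3(a),
$$E(U_t^1-\tilde U_t^1\mid Z_{<t}^k)=u_t^k-\tilde u_t^k.$$
Hence $E\langle w^*,U^1-\tilde U^1\rangle=E\|u^k-\tilde u^k\|_1$. From (9) and Lemma 3(b) we conclude that
$$E\Delta(Z^1,w^*)\le3\epsilon,\qquad I(Z^1;w^*)\le\frac{2T\log N}k\le\frac{16Tr\log N}\epsilon.\tag{10}$$

*Step 2: a fixed weight sequence.* Let $p$ be the probability that $w^*$ covers $Z^1$. Markov's inequality, applied to $\Delta+2$, gives
$$p\ge1-\frac{2+3\epsilon}{2+4\epsilon}\ge\frac\epsilon3.$$
Let $p_0$ be the probability of the same event when $Z^1$ and $w^*$ are drawn independently from their marginal distributions. By the data-processing inequality for relative entropy,
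$$I(Z^1;w^*)\ge p\log\frac p{p_0}+(1-p)\log\frac{1-p}{1-p_0}\ge p\log\frac1{p_0}-\log2.$$
With (10), this yields $p_0\ge e^{-B}$. Thus, for every distribution on $\Sigma^T$, some non-random weight sequence covers a set of probability at least $e^{-B}$.

*Step 3: covering all pairs.* Apply Step 2 to the uniform distribution on the pairs not yet covered, and repeat. After $n$ rounds, at most $N^{2T}\exp(-ne^{-B})$ pairs remain. All pairs are therefore covered by a set $W$ of at most $1+2Te^B\log N$ weight sequences. For this set,
$$d\{\Phi(x),\Phi(\tilde x)\}\le\|x-\tilde x\|_W+4\epsilon\qquad(x,\tilde x\in G^T).$$

For general $x,\tilde x\in K^T$, move each coordinate to a point of $G$ within distance $\epsilon$. By (2), each target moves by at most $2\epsilon$, and $\|x-\tilde x\|_W$ changes by at most $2\epsilon$. This proves (3). $\square$

**Proof of Lemma 4.** We first record two facts about $C$. By Hoeffding's inequality, a given pattern has correlation greater than $1/8$ with at most a fraction $e^{-b/128}$ of all sign vectors. Maximality therefore implies that $|C|\ge e^{b/128}$.

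Next, let $z\in[-1,1]^b$ and $s>0$, and suppose that $\ell$ patterns in $C$ satisfy $[c,z]\ge s$. Applying the Cauchy–Schwarz inequality to their sum gives $\ell^2s^2\le\ell+\ell(\ell-1)/8$. In particular,
$$\ell\le7\ \text{ if }s=1/2,\qquad\ell\le25\ \text{ if }s=2/5.\tag{11}$$

Each affine function in (4) is 1-Lipschitz for $\|\cdot\|_1$, and so is their maximum.

*The risk.* If $(c,j)$ attains the maximum in (4) and $j\le n$, then $[c,x^{(j)}]\ge1/2$, since otherwise $(c,j+1)$ would give a larger value. Let $C_j$ be the set of patterns with $[c,Y^{(j)}]\ge1/2$ or $[c,m^{(j)}]\ge1/2$. It is $\mathcal F_{jb}$-measurable and has at most 14 elements, by (11). Evaluating at the maximizers for $Y^T$ and for $m^T$, and bounding the term $i=j$ separately, we get
$$|\Phi(Y^T)-\Phi(m^T)|\le\frac2n+\max_{j\le n}\ \max_{c\in C_j}\Big|\frac1n\sum_{i>j}[c,Y^{(i)}-m^{(i)}]\Big|,$$
where an empty maximum is zero.

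List each $C_j$ in a fixed order, padding the list to length 14 with a fixed pattern. This produces $14n$ normalized sums $M$. In each of them, the pattern is determined before any observation in the sum. Hoeffding's lemma, applied conditionally, gives $Ee^{\lambda M}\le e^{\lambda^2/(2T)}$ for all real $\lambda$. The usual bound for a maximum of sub-Gaussian variables now gives
$$E|\Phi(Y^T)-\Phi(m^T)|\le\frac2n+\Big\{\frac{2\log(28n)}T\Big\}^{1/2}\le\frac3n.$$

*The number of weights.* For $c\in C$, let $x^c$ consist of $n$ copies of $c$. Then $\Phi(x^c)=1/2$ and $\Phi(0)=0$. If (3) holds with $\epsilon=1/100$, some $w\in W$ has $|\langle w,x^c\rangle|\ge2/5$.

Now $\langle w,x^c\rangle=[c,\bar w]$, where $\bar w\in[-1,1]^b$ is the average of the blocks of $w$. By (11), applied to $\pm\bar w$, one $w$ can serve at most 50 patterns. Hence $|W|\ge e^{b/128}/50$, and $b=Tr/3$. $\square$
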